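# LOCAL LINEAR SMOOTHERS WITH VARIABLE BANDWIDTH: BEYOND THE RATE $n^{-4/5}$

Claude

*Autonomous unpublished manuscript*

We study the local linear smoother of Fan and Gijbels, in which each observation has its own bandwidth, and allow the shape of the bandwidth function to change with the sample size. The design density is positive and Lipschitz on $[0,1]$, and the conditional variance is bounded away from zero and infinity. For a class of symmetric, unimodal, compactly supported kernels and each Hölder smoothness $\beta>2$, an explicit bandwidth function makes the conditional MISE smaller than $n^{-4/5}$ by a power of $n$. This function depends only on $n$, $\beta$ and the kernel. For the Epanechnikov kernel the rate is $n^{-(10\beta-16)/(12\beta-19)}$ when $\beta\le3$, and $n^{-14/17}$ when $\beta\ge3$. Up to a logarithmic factor, no bandwidths chosen from the design alone have a smaller maximal risk over the Hölder ball.

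*AMS subject classifications.* Primary 62G08; secondary 62G20.

*Key words and phrases.* Bias reduction, local linear smoother, mean integrated squared error, minimax rate, saturation, variable bandwidth.

## 1. Introduction.

A variable bandwidth lets a smoother treat different observations differently, and it is natural to ask how much this freedom is worth. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has density $f_X$ on $[0,1]$. Write $m(x)$ and $\sigma^2(x)$ for the mean and variance of $Y$ given $X=x$. Give the $j$th observation a bandwidth $H_j>0$, and estimate $m(x)$ by the value at $x$ of the least squares line with weights

$$w_j=w_j(x)=\frac1{nH_j}K\Big(\frac{x-X_j}{H_j}\Big).\tag{1.1}$$

With $t_j=X_j-x$, $M_l=\sum_jw_jt_j^l$ and $\Gamma=M_0M_2-M_1^2$, the estimator is

$$\hat m(x)=\sum_{j=1}^nW_jY_j,\qquad W_j=\frac{w_j(M_2-M_1t_j)}{\Gamma}.\tag{1.2}$$

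We put $W_j=0$ if $\Gamma=0$. Risks are conditional on the design:

$$\mathrm{MSE}(x)=E\big[(\hat m(x)-m(x))^2\mid X_1,\dots,X_n\big],\qquad \mathrm{MISE}=\int_0^1\mathrm{MSE}(x)\,dx.$$

Fan and Gijbels (1992) introduced (1.2) with $H_j=h_n/\alpha(X_j)$, where $\alpha$ is a fixed positive continuous function. For a symmetric density $K$ with variance $s_2$, their main theorem says that the MSE at an interior point is asymptotic to

$$\frac14\Big[s_2m''(x)\Big(\frac{h_n}{\alpha(x)}\Big)^2\Big]^2+\frac{\alpha(x)\sigma^2(x)}{nh_nf_X(x)}\int K^2.\tag{1.3}$$

The integral of (1.3) is smallest for $\alpha\propto(f_X[m'']^2/\sigma^2)^{1/5}$, and the minimum is a multiple of $n^{-4/5}$. In density estimation a variable bandwidth can also lower the order of the bias [Abramson (1982)]. Fan and Gijbels argue in their Section 6 that this cannot happen for (1.2).

Later work has either improved the constant or changed the estimator. Fan and Gijbels (1995) select local bandwidths from the data. Cheng and Hall (2002) let $H_j$ depend on the $j$th residual and reduce the variance by a constant factor. Hall (1990) and Nakarmi, Sang and Ge (2021) lower the order of the bias of estimators of Nadaraya–Watson type, using bandwidths that depend on the unknown $m$ and $f_X$. Closest to the present paper is the skewing method of Choi and Hall (1998), which removes the leading bias of a local linear fit by centering the kernel away from $x$. We use the same principle, that suitably asymmetric weights satisfy $M_2^2=M_1M_3$. Here, however, every kernel stays symmetric and centered, so the asymmetry must come from the bandwidths. We know of no earlier bound of smaller order than $n^{-4/5}$ for the maximal MISE of (1.2) over a Hölder ball with a symmetric nonnegative kernel.

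We show that the barrier $n^{-4/5}$ comes from holding $\alpha$ fixed as $n$ grows. Let $m$ have Hölder smoothness $\beta>2$, and put

$$\gamma=\min(\beta-2,1),\qquad \rho=\frac{10\gamma+4}{12\gamma+5}.\tag{1.4}$$

Suppose that $f_X$ is positive and Lipschitz, that $\sigma$ is bounded away from zero and infinity, and that $K$ is, for example, the Epanechnikov kernel. Then a bandwidth function involving none of $m$, $f_X$ and $\sigma$ gives a MISE of order $n^{-\rho}$. Conversely, no bandwidths chosen from the design improve on this rate, uniformly over the Hölder ball, by more than a power of $\log n$. The exponent $\rho$ increases from $4/5$ to $14/17$ as $\beta$ goes from 2 to 3, and is constant afterwards.

Section 2 gives the bandwidth function, the bounds for the MSE and the MISE, and the lower bound. Section 3 deals with the boundary and with the points at which no gain is possible. Section 4 discusses the results, and Section 5 proves them.

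## 2. Risk bounds and the optimal rate.

The following condition is in force throughout.

**(K)** The kernel $K$ is a symmetric Lipschitz probability density, nonincreasing on $[0,\infty)$ and zero outside $(-1,1)$. For some $c>0$ and $k\ge1$, we have $K(u)\ge c(1-|u|)^k$ on $[-1,1]$.

The Epanechnikov and triangular kernels have $k=1$, and the biweight kernel has $k=2$. Let $\mathscr C_\beta$ be a Hölder ball of fixed positive radius on $[0,1]$. Thus the derivatives of its members up to order $\lceil\beta\rceil-1$ are uniformly bounded, and the last of them satisfies a uniform Hölder condition of order $\beta-\lceil\beta\rceil+1$.

The bandwidth function has two parameters, $h=h_n$ and $L=L_n$, with

$$h\ge n^{-1/5},\qquad L\to0,\qquad h/L\to0,\qquad 1/(2L)\text{ an integer}.\tag{2.1}$$

Put $p=(h/L)^{1/2}$, $g=(hL)^{1/2}$, $\zeta=hp^3$ and

$$\varphi(v)=\Big(\frac{14}{3s_2}\int_0^1uK(uv)\,du\Big)^{1/2}\quad(0\le v\le1),\qquad A=\varphi(0)+1.\tag{2.2}$$

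The function $\varphi$ is nonincreasing, and $\varphi\ge1$ because $\int_0^1uK(u)\,du\ge s_2/2$. For the Epanechnikov kernel, $\varphi^2(v)=\frac{35}4(1-v^2/2)$.

Divide $[0,1]$ into cells of length $2L$. A design point at distance $z$ from the center of its cell receives the bandwidth

$$H(z)=\begin{cases}\min\{L-Ah,\ h(h/(4z))^3\},&z\le h/4,\\ L-Ah,&h/4<z\le h/2,\\ L-4g,&g\le z\le2g\text{ and }z/\zeta-\lfloor z/\zeta\rfloor<p,\\ h\varphi(z/L),&\text{otherwise}.\end{cases}\tag{2.3}$$

We call the points in the first two lines *anchors*, those in the third *counterweights*, and the others *ordinary*. The expected fraction of points that are not ordinary is $O(h/L)$. Define

$$e(z)=p+L+\Big(\frac h{z+h}\Big)^{2/3}+\min\Big\{1,\frac{p^2}{(1-z/L)^k}\Big\}+1_{[\min(|z-g|,|z-2g|)\le Ah]}.$$

**THEOREM 1.** *Assume (K) and (2.1). Suppose that $f_X$ is positive and Lipschitz on $[0,1]$ and that $\sigma$ is bounded. There is a constant $C$, depending only on $K$, $f_X$ and $\sigma$, such that with probability tending to one the estimator (1.2) with bandwidths (2.3) satisfies*

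$$\mathrm{MSE}(x)\le Ch^4\Big[\|m''\|_\infty^2\,e^2(z)+\omega^2(L)\Big(1+\frac g{z+h}\Big)^2\Big]+\frac C{nh}\tag{2.4}$$

*for all $x\in[0,1]$ and all twice continuously differentiable $m$. Here $z$ is the distance from $x$ to the center of its cell, and $\omega$ is the modulus of continuity of $m''$.*

For each $m$, the bracket in (2.4) tends to zero outside a set of $x$ whose length tends to zero. So the variance keeps the order it has in (1.3), while the bias is $o(h^2)$ at most points. The next theorem gives the size of the gain.

**THEOREM 2.** *Under the conditions of Theorem 1, with probability tending to one, for all twice continuously differentiable $m$,*

$$\mathrm{MISE}\le Ch^4\Big[\|m''\|_\infty^2\big\{(h/L)^{1/k}+L^2\big\}+\omega^2(L)\Big]+\frac C{nh}.\tag{2.5}$$

*In particular, let $\beta>2$ and $\nu=10\gamma k+2\gamma+5$, and take $h=n^{-(2\gamma k+1)/\nu}$ and $1/(2L)=\lceil n^{1/\nu}\rceil$. Then*

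$$\sup_{m\in\mathscr C_\beta}\mathrm{MISE}=O_P\big(n^{-(8\gamma k+2\gamma+4)/\nu}\big).\tag{2.6}$$

*The exponent exceeds $4/5$ for every $k$, and equals $\rho$ when $k=1$.*

**REMARK 1.** Continuity of $m''$ is enough for a gain. Take $h=an^{-1/5}$ with $a\ge1$, and $L$ of order $h^{1/3}$. Then (2.5) gives $n^{4/5}\mathrm{MISE}\le C/a+o_P(1)$. For large $a$ this is below the optimal constant of Fan and Gijbels, whenever that constant is positive. The remainder is not uniform over $\{m:|m''|\le1\}$, so there is no conflict with the minimax results of Fan (1993).

**REMARK 2.** The jumps in (2.3) play no role. They can be smoothed out on a set of length $n^{-2}$, which contains no design point with probability tending to one. The estimator is then that of Fan and Gijbels with a smooth positive function $\alpha=\alpha_n$.

We now turn to optimality. The competing bandwidths are arbitrary positive numbers.

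**THEOREM 3.** *Assume (K). Suppose that $f_X$ is bounded and that $\sigma$ is bounded away from zero. Let $\beta>2$, and let $\mathscr I\subset[0,1]$ be an interval of positive length. There is a constant $q$ such that, with probability tending to one,*

$$\inf_{H_1,\dots,H_n>0}\ \sup_{m\in\mathscr C_\beta}\int_{\mathscr I}\mathrm{MSE}(x)\,dx\ \ge\ n^{-\rho}(\log n)^{-4q}.\tag{2.7}$$

The infimum is taken after the design has been observed. It therefore covers nearest-neighbor bandwidths attached to the observations, and bandwidths that use $f_X$ and $\sigma$. Under the conditions of both theorems, $\rho$ is the exact minimax exponent of the smoothers (1.2) when $k=1$, and no kernel satisfying (K) has a larger one.

## 3. Boundary and exceptional points.

Theorems 1 and 2 hold on all of $[0,1]$, with no boundary modification. The endpoints of $[0,1]$ are ends of cells, and there (2.4) gives the usual order $h^4+(nh)^{-1}$.

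The bound (2.4) shows no gain near the centers and ends of the cells. Some exceptional points are unavoidable, even for bandwidths that depend on $m$.

**THEOREM 4.** *Assume (K). Suppose that $f_X$ is bounded, that $\sigma$ is bounded away from zero, and that $m$ and $m''$ are continuous and positive on $[0,1]$. Then, for some $c>0$, with probability tending to one,*

$$\inf_{H_1,\dots,H_n>0}\ \sup_{0\le x\le1}\mathrm{MSE}(x)\ge cn^{-4/5}.$$

Thus the negative conclusion of Fan and Gijbels is correct for the largest MSE over $[0,1]$, although it fails for the MISE.

## 4. Further discussion.

Here is an informal account of (2.3). Take the center of a cell as origin and let $m(x)=x^2$. The anchors have little weight but much leverage, and they force the line fitted at $x$ to pass almost through the origin. If $v(x)$ is the variance of the ordinary kernel at $x$, the bias is then about $2v(x)+xv'(x)$. The counterweights turn the line about the origin, and lower its value at $x$ by about $\frac{14}3h^2K(x/L)$. The function $\varphi$ is chosen to make these two quantities equal.

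The cancellation fails on a set of length about $h$ in each cell. For $k=1$ this costs $h^5/L$ in the MISE. The variation of $m''$ within a cell costs $h^4L^{2\gamma}$. Balancing these two terms with $(nh)^{-1}$ gives (1.4).

A local polynomial fit of high enough degree attains the rate $n^{-2\beta/(2\beta+1)}$ [Stone (1982)], which is faster than $n^{-\rho}$ for every $\beta>2$. Theorem 3 therefore shows that bandwidths chosen from the design recover only part of the benefit of raising the degree. Our results are asymptotic, and since $L$ decreases slowly we make no claim for moderate sample sizes.

Theorem 3 does not cover bandwidths that depend on $m$ or on the responses. We also leave open the logarithmic factor in (2.7) and the exact exponent for kernels that require $k>1$.

## 5. Proofs.

Throughout, $n$ is large. We write $a\lesssim b$ or $a=O(b)$ for bounds whose constants depend only on $K$, $f_X$, $\sigma$, $\mathscr C_\beta$ and $\mathscr I$. An index $j$ is *active* at $x$ if $w_j(x)>0$, that is, if $|t_j|<H_j$. Put $B=\sum W_jt_j^2$ and $V=\sum W_j^2$. Where $\Gamma>0$,

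$$\sum W_j=1,\qquad\sum W_jt_j=0,\qquad B\Gamma=M_2^2-M_1M_3.\tag{5.1}$$

The last identity also holds where $\Gamma=0$, since both sides then vanish.

We begin with the upper bounds. Note that $pg=h$ and $pL=g$, and that $n\zeta^2=nh^5/L^3\to\infty$. Let $Z$ be the set of points whose distance from the nearest center lies in $[g,2g]$. Write $\sum_a$, $\sum_c$ and $\sum_o$ for sums over anchors, counterweights and ordinary points.

An empirical distribution function deviates from its mean by more than $u$ in supremum norm with probability at most $2e^{-2nu^2}$ [Massart (1990)]. Apply this with $u=\zeta$ to the $X_j$, and to the variables equal to $X_j$ for counterweights and to 2 otherwise. The counterweight locations fill a fraction $p$ of each period of length $\zeta$ in $Z$, and $f_X$ is Lipschitz. Integration by parts shows that, with probability tending to one,

$$\frac1n\sum F(X_j)=\int Ff_X+O(\zeta\|F\|),\qquad\frac1n\sum\nolimits_cF(X_j)=p\int_ZFf_X+O(\zeta\|F\|)\tag{5.2}$$

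for every $F$ vanishing outside an interval of length $2L$. Here $\|F\|$ is the total variation of $F$ on the real line. We work on this event.

Fix $x$ and take the center of its cell as origin. By symmetry we may assume $0\le x\le L$. Put $y=x+h$. The kernel of an anchor or counterweight is supported in its own cell, at distance more than $\varphi(0)h$ from the ends. By (5.2), $O(nh)$ indices are active at $x$. Call $x$ *regular* if its distance from each of $0$, $g$, $2g$ and $L$ exceeds $Ah$. Define

$$\mu=\sum\nolimits_aw_j,\qquad S_l=\sum\nolimits_cw_jX_j^l,\qquad P_l=\sum\nolimits_ow_jt_j^l.$$

**LEMMA 1.** *Suppose that the conditions of Theorem 1 and (5.2) hold, and that $x$ is at distance at least $\varphi(0)h$ from the boundary of the design interval.*

(i) *We have $p^2K(y/(L-Ah))\lesssim\mu\lesssim h/y$. If $y\le L/8$, then $\mu\gtrsim(h/y)^{4/3}$.*

(ii) *We have $S_0\lesssim\min(p^2,\mu)$, $S_1=O(h^2/L)$, $S_3=O(h^3)$ and*

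$$S_2=\tfrac{14}3h^2f_X(0)K(x/L)+O(ph^2).$$

(iii) *We have $P_1=O(h^2/y)$, $P_2=O(h^2)$ and $P_3=O(h^3)$. If $x$ is regular, then*

$$x^2P_1+2xP_2=\tfrac{14}3h^2f_X(0)\,xK(x/L)+O\big(h^2x(p+L)\big).$$

**PROOF.** (i) A cell contains $O(nh)$ anchors, and an active one has $H_j\ge\max(h,x-h/2)\gtrsim y$. This gives the upper bound. The number of anchors with $h/4<|X_j|\le h/2$ is of exact order $nh$, and each has $w_j\ge K(y/(L-Ah))/(nL)$. This gives the first lower bound.

If $y\le L/8$, the locations $z>0$ with $2y\le h(h/(4z))^3\le4y$ form an interval whose length is of exact order $h(h/y)^{1/3}$. This is of larger order than $\zeta$, so the interval contains $\gtrsim nh(h/y)^{1/3}$ anchors. Each has $w_j\ge K(1/2)/(4ny)$, which gives the second lower bound.

(ii) For $z\in Z$ in the cell of $x$,

$$\frac{f_X(z)}{L-4g}K\Big(\frac{x-z}{L-4g}\Big)=\frac{f_X(0)K(x/L)+O(p)}L.$$

Hence (5.2) gives

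$$S_l=\frac pLf_X(0)K(x/L)\int_{g\le|z|\le2g}z^l\,dz+O\Big(\frac{p^2g^{l+1}+\zeta g^l}L\Big).$$

The integral is zero for odd $l$ and is $\frac{14}3g^3$ for $l=2$. This proves all the assertions except $S_0\lesssim\mu$.

For $x\le3L/4$, that bound holds because $\mu\gtrsim p^2$. For $x>3L/4$ we have $(x-2g)/(L-4g)\ge y/(L-Ah)$, since $h=o(g)$. Hence $S_0\lesssim p^2K(y/(L-Ah))\lesssim\mu$.

(iii) Active ordinary points have $|t_j|\lesssim h$ and $w_j\lesssim1/(nh)$, so $P_l=O(h^l)$. This settles the case $x\le Ah$. Suppose that $x>Ah$.

Let $\eta(z)=h\varphi(|z|/L)$, extended with period $2L$. It is Lipschitz, with $\eta'=O(h/L)$. The function

$$F_l(z)=\frac{(z-x)^l}{\eta(z)}K\Big(\frac{z-x}{\eta(z)}\Big)$$

is supported in $|z-x|\le\varphi(0)h$, where there are no anchors, and $\|F_l\|\lesssim h^{l-1}$. By (5.2),

$$P_l=f_X(x)\int F_l\,(1-p1_Z)+O(h^{l+1}+\zeta h^{l-1}).\tag{5.3}$$

The substitution $u=(z-x)/\eta(z)$, which is standard for variable kernels, gives

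$$\int F_l=\int_{-1}^1\frac{u^lK(u)\,\eta^l(z)}{1-u\eta'(z)}\,du.\tag{5.4}$$

Therefore $\int F_1=O(h^2/L)$ and $\int F_2=s_2\eta^2(x)+O(h^3/L)$. The term $p\int_ZF_1$ is $O(ph)=O(h^2/g)$, and it vanishes unless $y\lesssim g$. Thus $P_1=O(h^2/y)$.

By (2.2),

$$s_2\big(v^2\varphi^2(v)\big)'=\tfrac{14}3\,vK(v).\tag{5.5}$$

Both $\varphi^2$ and $K$ are Lipschitz, so (5.5) shows that $v(\varphi^2)'(v)$ is Lipschitz. It follows that $\varphi''(v)=O(1/v)$ almost everywhere. If $x$ is regular, then $\eta''=O(h/(Lx))$ on the support of $F_1$. Expanding (5.4) by one more term gives

$$\int F_1=2s_2\eta(x)\eta'(x)+O\big(h^3/(Lx)\big).$$

Moreover, $1_Z$ is constant on that support, and $f_X(x)=f_X(0)+O(L)$. Since $x\zeta\le ph^2$, (5.3) yields

$$x^2P_1+2xP_2=f_X(0)s_2\big(x^2\eta^2(x)\big)'+O\big(h^2x(p+L)\big).$$

Now use (5.5). □

**PROOF OF THEOREM 1.** We first bound $\Gamma$ from below. Consider the interval $(x+h/2,x+3h/4)$ if $x\le L/2$, and its mirror image in $x$ otherwise. Each of its two outer thirds contains $\gtrsim nh$ ordinary points, each with weight $\gtrsim1/(nh)$. For any real $v$, one of these thirds is at distance $\gtrsim h+|v-x|$ from $v$. Hence

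$$\sum_iw_i(X_i-v)^2\gtrsim h^2+(v-x)^2.$$

Taking $v=x$ gives $M_2\gtrsim h^2$. Taking $v=X_j$ in $\Gamma=\frac12\sum_{i,j}w_iw_j(X_i-X_j)^2$ gives $\Gamma\gtrsim M_2$. If $x\ge h$, the anchors contribute $\gtrsim\mu y^2$ to $M_2$. If $x<h$, then $\mu y^2\lesssim h^2$. Thus

$$\Gamma\gtrsim h^2+\mu y^2.\tag{5.6}$$

Within $\varphi(0)h$ of the boundary of the design interval, only ordinary points are active. There $M_l=O(h^l)$ and $|W_j|\lesssim1/(nh)$. So the bias is $O(\|m''\|_\infty h^2)$ and $V\lesssim1/(nh)$. This proves (2.4) for such points, since $e(x)\gtrsim1$ there. For all other points Lemma 1 applies.

Put $U_l=\sum w_jt_jX_j^l$. Substituting $X_j=x+t_j$ shows that

$$W_j=\frac{w_j(U_1-U_0X_j)}\Gamma,\qquad B=\frac{U_1^2-U_0U_2}\Gamma.\tag{5.7}$$

Separating the three kinds of points gives

$$\begin{aligned}U_0&=O(\mu y)+(S_1-xS_0)+P_1,\\ U_1&=O(\mu yh)+(S_2-xS_1)+(P_2+xP_1),\\ U_2&=O(\mu yh^2)+(S_3-xS_2)+(P_3+2xP_2+x^2P_1).\end{aligned}$$

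Let $\tau=h^2/(h^2+\mu y^2)$. By Lemma 1(i), $h/y\lesssim\tau\le1$. Lemma 1 and (5.6) give

$$|U_0|/\Gamma\lesssim1/y,\qquad|U_1|\lesssim h^2,\qquad|U_1|/\Gamma\lesssim\tau,\qquad|U_2|\lesssim h^2y.\tag{5.8}$$

For regular $x$ the leading terms of $xS_2$ and $x^2P_1+2xP_2$ cancel, leaving $|U_2|\lesssim h^3+h^2x(p+L)$. Hence $|B|\lesssim h^2$ for all $x$, and $|B|\lesssim h^2(\tau+p+L)$ for regular $x$.

By Lemma 1(i), $\tau\lesssim(h/y)^{2/3}$ if $y\le L/8$. If $y>L/8$ and $L-x\ge2(A+1)h$, that lemma and (K) give $\tau\lesssim p^2(1-x/L)^{-k}$. At the remaining points, and at all irregular points, $e(x)\gtrsim1$. Therefore

$$|B|\lesssim h^2e(x).\tag{5.9}$$

Next, (5.7) and (5.8) give

$$|W_j|\lesssim w_j(\tau+|X_j|/y).\tag{5.10}$$

For anchors and ordinary points the right side is $O(1/(nh))$. For counterweights it is $O(g/(nLh))$, which is smaller. So $V\lesssim1/(nh)$, which bounds the variance.

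The bias equals $\frac12m''(x)B+\sum W_jR(X_j)$, where $R$ is $m$ minus its quadratic Taylor polynomial at $x$. All active points lie within $L$ of $x$. In that range $|R'(z)|\le\omega|z-x|$ and $|R(z)|\le\omega(z-x)^2$, where $\omega=\omega(L)$. The ordinary points contribute $O(\omega h^2)$ to the sum. By (5.10), the anchors contribute at most a multiple of

$$\mu(\tau+h/y)\,\omega y^2\lesssim\omega h^2.$$

For the counterweights we treat the two terms of $W_j$ in (5.7) separately. The first gives

$$\frac{|U_1|}\Gamma\Big|\sum\nolimits_cw_jR(X_j)\Big|\lesssim\tau S_0\,\omega(y^2+g^2)\lesssim\omega(\tau\mu y^2+p^2g^2)\lesssim\omega h^2.$$

In the second, write $R(X_j)=R(0)+O(\omega g(y+g))$ to obtain

$$\frac{|U_0|}\Gamma\Big|\sum\nolimits_cw_jX_jR(X_j)\Big|\lesssim\frac\omega y\big\{|S_1|y^2+S_0g^2(y+g)\big\}\lesssim\omega h^2\Big(1+\frac gy\Big).$$

These bounds and (5.9) prove (2.4). □

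**PROOF OF THEOREM 2.** Average over $0\le z\le L$. The squares of the five terms of $e(z)$ have averages of order at most $h/L$, $L^2$, $h/L$, $(h/L)^{1/k}$ and $h/L$. The average of $g^2/(z+h)^2$ is at most $g^2/(hL)=1$. This proves (2.5).

On $\mathscr C_\beta$ we have $\omega(L)\lesssim L^\gamma$. The stated $h$ and $L$ satisfy (2.1). They make $(h/L)^{1/k}$ of order $L^{2\gamma}$, and they make both $h^4L^{2\gamma}$ and $1/(nh)$ of the order in (2.6). □

We now prepare the proof of Theorem 3, returning to the original coordinates. Apply Chernoff's inequality to the intervals of a grid of mesh $(\log n)/n$. With probability tending to one,

$$\#\{j:X_j\in J\}\lesssim n|J|+\log n\quad\text{for every interval }J.\tag{5.11}$$

The rest of the argument is deterministic on this event. Put $h=n^{-(2\gamma+1)/(12\gamma+5)}$ and $L=n^{-1/(12\gamma+5)}$, so that

$$r_n:=n^{-\rho}=1/(nh)=h^4L^{2\gamma}=h^5/L.$$

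For a constant $q\ge3$ to be chosen at the end, let

$$\delta=L(\log n)^{-2},\qquad\varepsilon=(\log n)^{-4},\qquad\theta=(\log n)^{-q},\qquad N=nh/\theta.$$

We write $a\preceq b$ if $a\le(\log n)^Cb$ with $C$ independent of $q$. Suppose, for a contradiction, that some bandwidths satisfy

$$\sup_{m\in\mathscr C_\beta}\int_{\mathscr I}\mathrm{MSE}(x)\,dx\le\theta^4r_n.\tag{5.12}$$

Call $j$ *narrow* if $H_j<h$ and *wide* if $H_j>2$. The other indices are grouped into *blocks*. A block of scale $H=2^ih$, $i\ge0$, consists of those with $H\le H_j<2H$ whose $X_j$ lies in a given interval of a grid of mesh $H/8$. There are $O(\log n)$ scales. At each scale there are $O(1/H)$ blocks, of which $O(1)$ have members active at a given point. A member is *solid* at $x$ if $|t_j|\le H_j-\varepsilon H$.

Lemma 2 lists what (5.12) implies at most points. Lemma 3 then finds one such point near which the second moments of the weights are small. This will be incompatible with a small variance.

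**LEMMA 2.** *Under the conditions of Theorem 3, suppose that (5.11) and (5.12) hold. Outside a set of length $O((\log n)^{-3})$, every $x\in\mathscr I$ has $\Gamma>0$ and the following properties.*

(a) *$V\le\theta^2/(nh)$.*

(b) *$M_2\le\delta|M_1|$ and $|M_3|\le\delta(M_2+h^2)$.*

(c) *The sum of $|W_j|$ over the wide indices is $O(\theta)$.*

(d) *If a block of scale $H$ has more than $N$ active members, then it has more than $N$ solid members, and $x$ is at distance at least $2\varepsilon H$ from the mean of all its design points.*

We call such points *good*.

**PROOF.** The ball $\mathscr C_\beta$ contains fixed positive multiples of $1$, $z^2$ and $z^3$. So (5.12) implies that the subset of $\mathscr I$ where $\Gamma=0$ has length $O(r_n)$, and that

$$\int_{\mathscr I}(V+B^2)\lesssim\theta^4r_n.\tag{5.13}$$

Let $\chi(t)=\operatorname{sign}(t)|t|^\gamma$ and $B^*=\sum W_jt_j^2\chi(t_j)$. We claim that

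$$\int_{\mathscr I}(B^*)^2\lesssim\theta^4r_n(\log n)^2.\tag{5.14}$$

For $\gamma=1$ this holds because the bias for $z^3$ is $B^*+3xB$ where $\Gamma>0$.

For $\gamma<1$, extend $t^2\chi(t)$ from $[-1,1]$ to a function of period 4 that is smooth away from the multiples of 4. Its Fourier coefficients satisfy $|c_l|\lesssim(1+|l|)^{-\beta-1}$. If $b_l(x)$ is the bias of (1.2) for the function $e^{i\pi lz/2}$, then

$$B^*(x)=\sum_lc_le^{-i\pi lx/2}b_l(x).$$

By (5.12), the norm of $b_l$ in $L_2(\mathscr I)$ is $O((1+|l|)^\beta\theta^2r_n^{1/2})$. It is also $O(n^{1/2})$, since $|b_l|\le1+(nV)^{1/2}$. Use the first bound for $|l|\le n$ and the second for $|l|>n$ to get (5.14).

We also have $\int M_0\le1$. By Markov's inequality, outside a set of length $O((\log n)^{-3})$ we have $\Gamma>0$, property (a), and

$$|B|+|B^*|\le\theta h^2L^\gamma,\qquad M_0\le1/\theta.\tag{5.15}$$

At such a point put $\kappa=M_1/M_2$. A nonzero $W_j$ has the sign of $1-\kappa t_j$, which is also the sign of $1-\chi(\kappa t_j)$. Hence

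$$\sum|W_j|\,t_j^2\,|1-\chi(\kappa t_j)|=B-\chi(\kappa)B^*\le\theta h^2L^\gamma(1+|\kappa|^\gamma).\tag{5.16}$$

There are $O(nh)$ indices with $t_j$ within $h$ of $0$ or, if $\kappa\ne0$, of $1/\kappa$. By (a) and the Cauchy–Schwarz inequality, they contribute $O(\theta)$ to $\sum|W_j|$, which is at least 1.

All other indices satisfy $t_j^2|1-\chi(\kappa t_j)|\gtrsim h^2$. This is clear if $\kappa t_j\notin[\frac12,2]$. Otherwise it follows from

$$|1-\chi(\kappa t_j)|\gtrsim|1-\kappa t_j|\ge|\kappa|h\ge h/(2|t_j|).$$

So the left side of (5.16) is $\gtrsim h^2$. This forces $|\kappa|\gtrsim\theta^{-1/\gamma}/L$, and hence $|\kappa|\ge1/\delta$. By (5.1) and (5.15),

$$|M_3|\le\frac{M_2}{|M_1|}\,(M_2+M_0|B|)\le\delta(M_2+h^2).$$

This proves (b).

If $|t_j|>2\delta$, then $|1-\chi(\kappa t_j)|\gtrsim(|\kappa|\delta)^\gamma$. So (5.16) gives

$$\sum_{|t_j|>2\delta}|W_j|\lesssim\theta h^2L^\gamma\delta^{-2-\gamma}\le\theta.\tag{5.17}$$

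For wide $j$, the weight $w_j$ is of exact order $1/(nH_j)$ on all of $[0,1]$. Discard the $x$ for which the wide indices with $|t_j|\le2\delta$ carry more than half of $\sum_{\rm wide}1/H_j$. Any two such $x$ are within $4\delta$ of each other. Now $|1-\kappa t|\le3\delta|\kappa|$ for $|t|\le2\delta$, while $|1-\kappa t|\ge\delta|\kappa|$ for $|t|>2\delta$. At the remaining $x$, the sum in (c) is therefore at most a multiple of the sum in (5.17).

For (d), fix a block. All its members are solid when $x$ lies in its grid interval. To the right of that interval, the number $a(x)$ of active members is nonincreasing, and at least $a(x+\varepsilon H)$ members are solid. The set where $a(x)>N\ge a(x+\varepsilon H)$ has length at most $\varepsilon H$. The same argument applies on the left. So each block violates (d) on a set of length at most $6\varepsilon H$. The total over all blocks is $O(\varepsilon\log n)$. □

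For $x\le b$ define

$$D_j(x,b)=\int_x^b\{w_j(b)-w_j(z)\}(X_j-z)\,dz,\qquad Q(x,b)=\sum_j(X_j-b)^2D_j(x,b).$$

Since $K$ is symmetric and unimodal, $w_j(z)=\bar w_j(|X_j-z|)$ for a nonincreasing function $\bar w_j$. A change of variable gives

$$D_j(x,b)=\int_{|X_j-x|}^{|X_j-b|}r\,\{\bar w_j(r)-w_j(b)\}\,dr\ \ge0,\tag{5.18}$$

whichever limit of integration is the larger.

**LEMMA 3.** *Under the conditions of Lemma 2, and after reflecting $[0,1]$ if necessary, there are a good point $x$ and a point $b=x+d$, $d\ge0$, such that*

$$M_2(b)\preceq h^2,\qquad Q(x,b)+Q(x-d,b)\preceq h^2d(d+h).\tag{5.19}$$

**PROOF.** By (5.13), Lemma 2 and averaging, there is an open interval $I\subset\mathscr I$ of length $L$ with two properties: $\int_IB^2\lesssim\theta^4h^5$, and the points of $I$ that are not good have total length $O(L(\log n)^{-3})=o(\delta)$.

*Step 1: pointwise inequalities.* Since $M_0$ may be very large near a design point, we first pass to nearby points where it is not. Divide $I$ into intervals of length between $1/(2n)$ and $1/n$. We have $\int w_j=1/n$ and $w_j\le K(0)/(n|t_j|)$. By (5.11),

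$$\sum_j\min\{1,1/(n|t_j|)\}\lesssim\log n.$$

Hence the average of $M_0$ over each small interval is at most $\Lambda/3$, where $\Lambda$ is a suitable multiple of $\log n$.

In the small interval containing $x$, choose a point $x^*$, the same for the whole interval, at which $M_0\le\Lambda$ and $B^2$ is at most three times its average. Put $G(x)=\Lambda|B(x^*)|$. Then $\int_IG^2=o(h^5)$. By (5.1) and the Cauchy–Schwarz inequality,

$$M_2^2-M_1M_3\le GM_2\quad\text{and}\quad M_1^2\le\Lambda M_2\qquad\text{at }x^*.\tag{5.20}$$

For $l=1,2,3$ and $|t|\le1$, the function $t^lK(t/H_j)/H_j$ is bounded and has derivative $O(1/|t|)$, uniformly in $H_j$. Therefore

$$|M_l(x)-M_l(x^*)|\lesssim(\log n)/n=o(h^3),\qquad l=1,2,3.\tag{5.21}$$

Define the closed set

$$E=\{x:|M_3(x)|\le h^3,\ M_2(x)\le\Lambda h^2\},$$

and put $T(x,t)=M_3-2tM_2+t^2M_1$. We claim that if $x\in I\setminus E$, $M_3(x)\ge-h^3$ and $0\le t\le1$, then

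$$M_1(x)\ge-C(h^3+G^2/h^3),\qquad T(x,t)\ge-C(h^3+t^2G^2/h^3),\tag{5.22}$$

where $C$ is an absolute constant. By (5.21) it suffices to check these bounds at $x^*$. We use $tG\le h^3+t^2G^2/h^3$.

Suppose first that $M_3(x)\ge h^3$. At $x^*$ we have $M_3\ge h^3/2$, and (5.20) gives $M_1M_3\ge-G^2/4$ and

$$M_3T\ge(tM_2-M_3)^2-t^2GM_2\ge-tGM_3-t^2G^2/4.$$

These imply (5.22).

Suppose next that $|M_3(x)|\le h^3$. At $x^*$ we have $|M_3|\le2h^3$ and $M_2\ge\Lambda h^2/2$. Hence

$$|M_1M_3|\le2h^3|M_1|\le2h^3(\Lambda M_2)^{1/2}\le M_2^2/2.$$

By (5.20), $M_2\le2G$ and $|M_1|\le G^2/h^3$ at $x^*$, and (5.22) follows again. In this second case we also obtain

$$M_2(x)\lesssim G^2(x)/h^2.\tag{5.23}$$

*Step 2: the sign of $M_3$.* Since $w_j'(x)t_j\ge0$, we have $M_3'\ge-3M_2$ almost everywhere. Suppose that, from left to right, $M_3$ fell from $h^3$ to $-h^3$ within a component of $I\setminus E$. It would then do so on an interval where $|M_3|\le h^3$. By (5.23), on that interval

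$$2h^3\le3\int M_2\lesssim h^{-2}\int_IG^2=o(h^3),$$

which is impossible. So each component consists, apart from a dividing point, of a *negative piece* on which $M_3\le h^3$, followed by a *positive piece* on which $M_3\ge-h^3$. Either piece may be empty. Reflection exchanges the two kinds.

Let $(x,b)$ lie in a positive piece, and put $d=b-x$. Because

$$T(z,b-z)=\sum_jw_j(z)(X_j-z)(X_j-b)^2,$$

the definition of $Q$ and (5.22) give

$$\begin{aligned}Q(x,b)&=dM_3(b)+\tfrac12d^2M_2(b)-\int_x^bT(z,b-z)\,dz\\&\le dM_3(b)+\tfrac12d^2M_2(b)+Ch^2d(d+h).\end{aligned}\tag{5.24}$$

*Step 3: all pieces are shorter than $L/8$.* Every positive piece but at most one has its right end in $E$. Every negative piece but at most one has its left end in $E$. Take the half of each such piece adjacent to that end. These halves, together with $E\cap I$, have length at least $3L/8$, so they contain a good point $x$.

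If $x\in E$, take $b=x$. Otherwise reflect so that the piece is positive, and let $b$ be its right end. Then $(x-d,b)$ lies in the piece, and (5.24) gives (5.19).

*Step 4: some piece has length at least $L/8$.* We may assume that it is positive. Place in it as many consecutive intervals $J_1,J_2,\dots$ of length $\ell=A_0\delta$ as possible, where $A_0\ge1$ is a large constant. Their number is of exact order $(\log n)^2$, and at least half of each is good.

Choose a good $b_i\in J_i$ at which $M_2$ is within $h^2$ of its infimum over the good points of $J_i$. Put $a_i=M_2(b_i)+h^2$. By Lemma 2(b) and (5.22),

$$\tfrac12A_0(a_i-2h^2)\le\int_{J_i}|M_1|\le\int_{J_i}M_1+h^2.\tag{5.25}$$

By Lemma 2(b) and (5.24),

$$Q(z,b_i)\le C(b_i-z)^2a_i\tag{5.26}$$

whenever $(z,b_i)$ lies in the piece and $b_i-z\ge\ell$. Here and in the rest of this step, $C$ does not depend on $A_0$.

Write $J_i=(u,u')$. Every $X_j$ is at distance at least $\ell/2$ from one of $b_{i+2}$ and $b_{i+4}$. Calling that point $b$, and using $D_j\ge0$, we get

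$$\begin{aligned}\int_{J_i}w_j(z)(X_j-z)\,dz&=w_j(b)\int_{J_i}(X_j-z)\,dz+D_j(u',b)-D_j(u,b)\\&\le C(X_j-b)^2\{w_j(b)+\ell^{-2}D_j(u',b)\}.\end{aligned}$$

Sum over $j$ and apply (5.26) to obtain $\int_{J_i}M_1\le C(a_{i+2}+a_{i+4})$. For large $A_0$, (5.25) now gives

$$a_i\le3h^2+\tfrac12\max(a_{i+2},a_{i+4}).$$

Since $M_2\le K(0)$ on $[0,1]$, iterating this inequality a multiple of $(\log n)^2$ times gives $a_6\le7h^2$. Take $x=b_4$ and $b=b_6$. Then $\ell\le d\le3\ell$ and $(x-d,b)$ lies in the piece. So (5.26) gives (5.19). □

**PROOF OF THEOREM 3.** Take $x$, $b$ and $d$ from Lemma 3. Call a block *heavy* if more than $N$ of its members are active at $x$. Call an index *light* if it belongs to no heavy block. Apart from wide indices, $O(N\log n)$ light indices are active. By Lemma 2(a) and (c),

$$\sum_{\rm light}|W_j|\lesssim\theta+(NV\log n)^{1/2}\preceq\theta^{1/2}.\tag{5.27}$$

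Since $\sum W_j=1$, a heavy block exists if $q$ is large.

*Heavy blocks are concentrated near $b$.* Consider any heavy block, of scale $H$. It has more than $N$ solid members. By (K), its members satisfy $\bar w_j(r)\ge\xi/(nH)$ for $r\le H_j-\varepsilon H/2$, where $\xi$ is a positive multiple of $\varepsilon^k$.

Suppose that $b$ is farther than $H/2$ from the grid interval of the block. Then each solid member has $|X_j-b|\gtrsim H+d$. If such a member has $w_j(b)\ge\xi/(2nH)$, then

$$H/n\preceq w_j(b)(X_j-b)^2.$$

Otherwise $|X_j-b|>H_j-\varepsilon H/2$. Restricting (5.18) to $H_j-\varepsilon H\le r\le H_j-\varepsilon H/2$ then gives $H/n\preceq D_j(x,b)$. Summing over the solid members and using (5.19), we find

$$\frac{h^2}\theta\le\frac{NH}n\preceq M_2(b)+\frac{Q(x,b)}{(d+h)^2}\preceq h^2.$$

This is false for large $q$.

Hence every member has $|X_j-b|\le5H/8$, and so $w_j(b)\gtrsim1/(nH)$. By (5.19),

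$$\sum_{\rm block}(X_j-b)^2\preceq nHh^2.\tag{5.28}$$

The distance from $b$ to the mean of the block is therefore $\preceq(\theta Hh)^{1/2}$, which is less than $\varepsilon H$ for large $q$. By Lemma 2(d), $d\ge\varepsilon H$. Thus $d>0$ and $h\le H\preceq d$. There are $O(\log n)$ heavy blocks, so (5.28), Lemma 2(a) and the Cauchy–Schwarz inequality give

$$\sum_{\rm heavy}|W_j|\,|X_j-b|\preceq\theta d.\tag{5.29}$$

*Distant points have little influence.* Call $j$ *distant* if $|X_j-b|>4d$. If $X_j>b$, then $w_j(x)\le w_j(b)$. If $X_j<b-4d$, the integrand defining $D_j(x-d,b)$ is nonnegative. Its integral over $[x-d,x]$ is at least $2d^2\{w_j(x)-w_j(b)\}$. Hence

$$\sum_{\rm distant}w_j(x)(X_j-b)^2\le M_2(b)+d^{-2}Q(x-d,b)\preceq h^2.\tag{5.30}$$

By (1.2), $W_j=w_j(x)\lambda(X_j)$ for an affine function $\lambda$. The solid members of one heavy block satisfy

$$\sum_{\rm solid}\lambda^2(X_j)\preceq n^2H^2V\le\theta^3NH^2/h^2.$$

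So one of them has $|\lambda(X_j)|\preceq\theta^{3/2}H/h$. If $\lambda$ is not constant, (5.11) shows that at least $N/2$ of them are at distance at least $h$ from its zero. Thus $|\lambda'|\preceq\theta^{3/2}H/h^2$ in every case. The block lies within $H$ of $b$, and $h\le H\preceq d$. It follows that

$$|\lambda(z)|\preceq\theta^{3/2}d\,|z-b|/h^2\qquad\text{for }|z-b|>4d.$$

Together with (5.30), this gives

$$\sum_{\rm distant}|W_j|\,|X_j-b|\preceq\theta^{3/2}d.\tag{5.31}$$

*Conclusion.* Every index is distant, or belongs to a heavy block, or is light with $|X_j-b|\le4d$. By (5.1), (5.27), (5.29) and (5.31),

$$d=\Big|\sum W_j(X_j-b)\Big|\preceq\theta^{1/2}d.$$

Since $d>0$, this is impossible for large $q$. None of the constants depends on the bandwidths. So on the event (5.11), for large $n$, no bandwidths satisfy (5.12). □

**PROOF OF THEOREM 4.** Work on the event (5.11). The function $M_1$ is continuous and $M_1(0)\ge0\ge M_1(1)$, so $M_1(x)=0$ for some $x\in[0,1]$. If $\Gamma(x)=0$, then $\mathrm{MSE}(x)=m^2(x)$, which is bounded away from zero. Otherwise $W_j=w_j/M_0\ge0$.

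If the indices with $|t_j|\le n^{-1/5}$ carry at least half of the total weight, the Cauchy–Schwarz inequality gives $V\gtrsim n^{-4/5}$. If they do not, then $B\ge\frac12n^{-2/5}$. By (5.1) and Taylor's theorem, the bias is then at least $\frac14n^{-2/5}\min m''$. In both cases $\mathrm{MSE}(x)\ge cn^{-4/5}$. □
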